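# The Price of an Unknown Link in Large-Scale Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic combinatorial semi-bandit, an agent repeatedly picks a feasible set of at most $K$ out of $L$ items, sees the random weight of each picked item, and earns the total. We study the case where the mean weight of an item is an *unknown* increasing function, the link, of an unknown linear score of $d$ features. The slopes of the link may differ by a factor $\kappa$, and the model may be wrong by an unknown amount $\xi$. We propose an algorithm, CombTwin, that runs in polynomial time given an offline solver. For all features and all constraints, its regret in $n$ episodes is
$$\tilde O\Big(K\big[\kappa d\sqrt n+(\kappa\sqrt d)^{1/3}n^{2/3}+\kappa\sqrt d\,\xi n\big]\Big),$$
independently of $L$. For $2\le\kappa\le2\sqrt d$ we prove a lower bound that matches this in all five parameters, up to logarithms. So the $\sqrt n$ rate of linear generalization is lost when the link is unknown, even for paths with two edges. We also determine the minimax regret of every individual constraint family, up to factors polynomial in $K$, $d$ and $\kappa$ and logarithms. Matroids and matchings keep the $\sqrt n$ rate.

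## 1 Introduction

Routing, assignment and recommendation all require a feasible set of items with large total weight. When the weights must be learned from observations of the chosen items, the problem is a combinatorial semi-bandit. Learning each weight separately costs regret of order $\sqrt{KLn}$ (Kveton et al., 2015), which is too much when $L$ is large. Wen, Kveton and Ashkan (2015) removed the dependence on $L$ by assuming that mean weights are linear in $d$ features, and obtained regret $\tilde O(Kd\sqrt n)$. They ended with two questions: what happens when the model is inexact, and what happens when it is nonlinear? For the second they singled out mean weights $h(\langle\phi_e,\theta^*\rangle)$ with $h$ strictly monotone.

If $h$ is known, the methods of generalized linear bandits are available. In applications, however, a linear score may rank the items correctly while nobody knows how scores convert into clicks or delays. An agent that picks one item needs only the ranking. An agent that compares *sums* of weights may need the conversion as well. This paper determines what it costs to learn it.

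Our first contribution is the minimax regret displayed in the abstract, with an efficient algorithm that attains it (Theorems 1 and 2). The $n^{2/3}$ term is the price of the unknown link. Although the link is a function of one variable, this price grows with the dimension, as $d^{1/6}$. Our second contribution is a parameter of the constraints, the *level number*, that decides which problems pay this price (Theorem 3). We also find the leading term of the regret when item weights are independent (Theorem 4). On matroids we recover the bound of Wen et al., up to the factor $\kappa$ and logarithms, without knowing the link (Theorem 5).

We close this section with related work. Takemura et al. (2021) improved the linear bound to $\tilde O(d\sqrt{Kn}+dK)$. Filippi et al. (2010) treated known links for $K=1$. Qin and Zhang (2026) allow general function classes in semi-bandits, with regret that grows as $\sqrt L$. Work on unknown links concerns $K=1$. Kang et al. (2026) obtain $\sqrt n$ regret for monotone links when arms are drawn from a known density. Dey et al. (2026) treat non-monotone links and Arya and Ong (2026) learn the decision boundary directly, both with random features. Lattimore (2021) and Rajaraman et al. (2024) study ridge functions on convex action sets. In supervised learning, Kakade et al. (2011) control the average prediction error, whereas we need accuracy on every item that may be optimal. We know of no earlier $L$-independent bound for an unknown link under general combinatorial constraints.

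Our algorithm uses the fact that two items of equal mean weight have a feature difference orthogonal to $\theta^*$. This fact underlies the matching estimators of Ahn et al. (2018). We find such pairs by a pigeonhole argument, in the spirit of the comparison-based inference of Kane et al. (2017), and count them by the usual determinant argument (Abbasi-Yadkori et al., 2011). The $\sqrt d$ amplification of model error is known for linear bandits (Du et al., 2020; Lattimore et al., 2020). The level number is analogous to the covering numbers behind the zooming dimension of Kleinberg et al. (2008).

## 2 Combinatorial Optimization

Let $E$ be a set of $L$ items, and let $\mathcal A$ be a family of subsets of $E$, each of size at most $K$. We call $(E,\mathcal A)$ the *structure*, and assume that every item lies in some feasible set. For $w\in\mathbb R^E$, put $f(A,w)=\sum_{e\in A}w(e)$. The *gaps* of a set and of an item are
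$$\Delta(A,w)=\max_{B\in\mathcal A}f(B,w)-f(A,w),\qquad \Delta(e,w)=\min_{A\in\mathcal A:\,e\in A}\Delta(A,w).$$
A set attaining the last minimum is a *witness* of $e$.

The agent has an oracle that returns a maximizer of $f(\cdot,w)$ over $\mathcal A$. For $w\in[0,1]^E$, one call with $w(e)$ raised by $K+1$ returns a witness of $e$.

## 3 Combinatorial Semi-Bandits with Monotone Generalization

### 3.1 Combinatorial Semi-Bandits

Weight vectors $w_1,w_2,\dots$ are drawn i.i.d. from an unknown distribution $P$ with mean $\bar w\in[0,1]^E$. Each $w_t(e)-\bar w(e)$ is 1-sub-Gaussian. Except in Section 5.4, the weights of different items may be arbitrarily dependent. In episode $t$ the agent chooses $A^t\in\mathcal A$, earns $f(A^t,w_t)$, and observes $w_t(e)$ for all $e\in A^t$.

### 3.2 Monotone Generalization

For $\kappa\ge1$, a *$\kappa$-link* is a function $h:\mathbb R\to\mathbb R$ such that
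$$(x-y)/\kappa\le h(x)-h(y)\le x-y\qquad\text{for all }x\ge y.$$
Each item has a feature vector $\phi_e\in\mathbb R^d$ with $\|\phi_e\|_2\le1$. We assume that for some $\kappa$-link $h$ and some $\theta^*$ with $\|\theta^*\|_2\le S$,
$$|\bar w(e)-h(\langle\phi_e,\theta^*\rangle)|\le\xi\qquad\text{for all }e\in E.\tag{1}$$
We call $\langle\phi_e,\theta^*\rangle$ the *score* of $e$. The agent knows the structure, the features, $\kappa$, $S\ge1$ and the horizon $n\ge4$. It does not know $h$, $\theta^*$ or $\xi$.

In the terminology of Wen et al., the problem is *coherent* if $\xi=0$ and *agnostic* otherwise. Even a coherent $\bar w$ can be at constant distance from every linear function of the features.

### 3.3 Performance Metrics

Fix a set $A^*\in\mathcal A$ that maximizes $f(\cdot,\bar w)$. The expected cumulative regret is
$$R(n)=\mathbb E\sum_{t=1}^n\Delta(A^t,\bar w).$$
The letters $c$ and $C$ denote positive universal constants. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\ln(dKSn)$, and never hide a dependence on $L$.

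## 4 Learning Algorithms

CombTwin estimates neither $\theta^*$ nor $h$. It looks for *twins*, which are pairs of items with distant features and nearly equal mean weights. Each pair reveals a direction along which the score barely changes, and the algorithm shrinks distances along that direction. After $\tilde O(d)$ pairs, the items fall into few clusters, and one measurement per cluster is enough.

Let $\iota=\ln(2Kn^2)$, and let $D$ be the least positive integer such that
$$2^D>(1+256D^2S^2n)^d.\tag{2}$$
Then $D=O(d\ln(dSn))$. To *measure $e$ to accuracy $\eta$* is to play the current witness of $e$ for $\lceil2\iota/\eta^2\rceil$ episodes and average the observed weights of $e$. The *spread* of a set of numbers is its maximum minus its minimum.

### 4.1 Finding Twins

Among many items whose means lie in a short interval, two must be close. Measuring all of them finely would be too expensive. Algorithm 1 measures many items coarsely and only a few finely.

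> **Algorithm 1: Twin$(T,\delta)$**, where $|T|=2^q$
>
> For $j=q,q-1,\dots,2$:
> 1. Measure every item of $T$ to accuracy $\eta_j=(3/2)^j\delta/54$.
> 2. Sort $T$ by these measurements and split it into a lower and an upper half.
> 3. Replace $T$ by the half whose measurements have the smaller spread.
>
> Return the two remaining items.

### 4.2 Clustering the Items

Algorithm 2 receives disjoint sets of items, called *cells*, and two numbers $\zeta\le\alpha\le1/2$. It is meant for cells whose mean weights have spread at most $3\alpha$. The number $\zeta$ is the desired resolution. We write $\|z\|_V=\sqrt{z^\top Vz}$.

> **Algorithm 2: Cluster(cells, $\alpha$, $\zeta$)**
>
> Set $\gamma=\zeta/(8\sqrt D)$, $\delta=\gamma/(2\kappa)$ and $V=(\gamma/S)^2I$. Let $m$ be the least power of two with $m\ge12\alpha/\delta$. Repeat:
> 1. In each cell, greedily choose a maximal set of *representatives* whose pairwise distances $\|\phi_e-\phi_{e'}\|_{V^{-1}}$ exceed 1.
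> 2. If every cell has fewer than $m$ representatives, assign each item to a representative of its cell within distance 1, and return these clusters.
> 3. Otherwise, take a set $T$ of $m$ representatives from one cell. Compute $(e,e')=\mathrm{Twin}(T,\delta)$ and add $(\phi_e-\phi_{e'})(\phi_e-\phi_{e'})^\top$ to $V$.

### 4.3 CombTwin

The main algorithm works in phases and stops when $n$ episodes have been played.

> **Algorithm 3: CombTwin**
>
> Set $\hat w_1\equiv1/2$. For $\ell=1,2,\dots$, with $\epsilon_\ell=2^{-\ell}$:
> 1. Compute a witness of every item under $\hat w_\ell$. The active items are $E_\ell=\{e:\Delta(e,\hat w_\ell)\le2K\epsilon_\ell\}$.
> 2. Split $E_\ell$ into cells by the value of $\lfloor\hat w_\ell(e)/\epsilon_\ell\rfloor$.
> 3. Run Cluster(cells, $\epsilon_\ell$, $\epsilon_\ell$).
> 4. Measure every representative to accuracy $\epsilon_\ell/4$.
> 5. For $e\in E_\ell$, let $\hat w_{\ell+1}(e)$ be the measurement of its representative, clipped to $[\hat w_\ell(e)-\epsilon_{\ell+1},\,\hat w_\ell(e)+\epsilon_{\ell+1}]$. Leave the other estimates unchanged.

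The whole run makes $O(L\ln n)$ oracle calls, and its other computations are polynomial in $L$, $D$ and $n$. The clipping in step 5 protects the agent in the agnostic case: once the accuracy sought is finer than the model can support, later phases cannot undo what was learned.

## 5 Regret Bounds

This section states the main results and outlines their proofs. Complete proofs are in the appendices.

### 5.1 Regret Bound on CombTwin

**Theorem 1.** *For every structure, all features, and every $P$ satisfying (1), CombTwin has*
$$R(n)\le CK\Big[\kappa D\sqrt{\iota n}+\big(\iota\kappa\sqrt D\big)^{1/3}n^{2/3}+\kappa\sqrt D\,\xi n\Big].$$

Since $D=\tilde O(d)$, this is the bound in the abstract. To see where it comes from, consider a phase of accuracy $\epsilon$. Each pair of twins doubles $\det V$, so fewer than $D$ pairs are found. Each pair costs $\tilde O(\kappa^2d/\epsilon^2)$ episodes. What remains is at most $1/\epsilon$ cells with $\tilde O(\kappa\sqrt d)$ representatives each. The phase therefore lasts
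$$\tilde O\big(\kappa^2d^2/\epsilon^2+\kappa\sqrt d/\epsilon^3\big)$$
episodes, and each episode has regret $O(K\epsilon)$. Appendix A gives the details.

### 5.2 A Matching Lower Bound

In a longest path problem, the items are the edges of a directed acyclic graph and the feasible sets are the paths from a source to a sink.

**Theorem 2.** *Let $K\ge2$, $2\le\kappa\le2\sqrt d$, $S\ge2\kappa$, $n\ge\kappa^2d^2$ and $0\le\xi\le1/(\kappa\sqrt d)$. There is a longest path problem, with paths of at most $K$ edges and features in $\mathbb R^d$, on which every algorithm has*
$$R(n)\ge\frac{cK}{\ln n}\Big[\kappa d\sqrt n+(\kappa\sqrt d)^{1/3}n^{2/3}+\kappa\sqrt d\,\xi n\Big]$$
*for some $P$ satisfying (1).*

The conditions on $n$ and $\xi$ only exclude cases where Theorem 1 is no better than the trivial bound $Kn$. For $\kappa=2$ and $\xi=0$, the minimax regret is thus $K(d\sqrt n+d^{1/6}n^{2/3})$ up to logarithms.

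The main work is the middle term. We build many two-edge paths of equal total weight, and raise the mean of a single edge by $\epsilon$. With $d$ features, raising the score of one edge disturbs the scores of many others. We arrange for the disturbance to preserve their order, so that a change of link cancels it *exactly*. This hides the raised edge among $\tilde\Omega(\kappa\sqrt d/\epsilon)$ candidates, and only observations of that edge reveal it. See Appendix B.

### 5.3 Regret Bounds for a Given Structure

The hard instances have many nearly optimal items with different weights. The next definition measures how far a structure allows this.

The *level number* $W(\epsilon)$ is the largest size of a set $T\subseteq E$ for which some $w\in[0,1]^E$ satisfies
$$\Delta(e,w)\le\epsilon\ \text{ for all }e\in T,\qquad|w(e)-w(e')|\ge\epsilon\ \text{ for all distinct }e,e'\in T.$$
Put
$$\Gamma(n)=\sup_{0<\epsilon\le1}\min\{n\epsilon,\;W(\epsilon)/\epsilon\}.$$
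Because $1\le W(\epsilon)\le2/\epsilon$, we have $\sqrt n\le\Gamma(n)\le2n^{2/3}$. Let $R^*(n)$ be the minimax regret of the structure in the coherent case, for the worst choice of features.

**Theorem 3.** *Let $d,\kappa,S\ge2$. For every structure with $E\notin\mathcal A$,*
$$cK^{-3/2}\,\Gamma(n)\le R^*(n)\le\tilde O\big(K\kappa d\sqrt n+K^2\kappa\sqrt d\,\Gamma(n)\big).$$
*CombTwin attains the upper bound without computing $W$.*

If $E\in\mathcal A$, playing $E$ has no regret. For fixed $K$, $d$, $\kappa$ and $S$, the theorem determines the regret of every other structure up to logarithms, uniformly in $L$. The upper bound holds because $W$ limits the number of nonempty cells. The lower bound puts a bump in the link at one of the levels. See Appendix C.

### 5.4 Regret Bounds for Independent Weights

Wen et al. analyze their algorithms under independent noise. With independence, the leading term improves by a factor $K^{1/3}$.

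**Theorem 4.** *Suppose that $\xi=0$ and that the item weights are independent. A variant of CombTwin has*
$$R(n)=\tilde O\big((\kappa\sqrt d)^{1/3}(Kn)^{2/3}+K^{5/4}\kappa d\sqrt n\big).$$
*If the conditions of Theorem 2 hold and $n\ge K^2$, then every algorithm has regret $\tilde\Omega\big((\kappa\sqrt d)^{1/3}(Kn)^{2/3}\big)$ on some such problem.*

The variant stops the phases early, clusters once more, and then pools observations within clusters. See Appendix D.

## 6 Examples

We apply the results to three standard kinds of constraints.

### 6.1 Longest Path

Take $N$ disjoint two-edge paths. For $i\le\min\{N,1/\epsilon\}$, give path $i$ the weights $i\epsilon$ and $1-i\epsilon$, and give all other edges weight 0. This shows that $W(\epsilon)\ge\min\{N,\lfloor1/\epsilon\rfloor\}$. Hence $\Gamma(n)$ is of order $n^{2/3}$ once $N\ge n^{1/3}$.

### 6.2 Matchings

Let $\mathcal A$ be the matchings with $K$ edges in a graph of any size. We claim that $W(\epsilon)\le4K^2$. Then $\Gamma(n)\le2K\sqrt n$, and the regret grows as $\sqrt n$.

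Fix $w$, and order the edges by decreasing weight with ties broken once and for all. Let $\Delta(e,w)\le\epsilon$, and let $X$ be the set of $2K-2$ vertices covered by the other edges of a witness of $e$. The first edge $e^*$ that avoids $X$ can replace $e$ in the witness, so $w(e)\in[w(e^*)-\epsilon,w(e^*)]$.

List the distinct edges $e^*$ that arise, in order, as $e_1^*,\dots,e_J^*$, with corresponding sets $X_1,\dots,X_J$. Then $e_j^*\cap X_j=\emptyset$, and $e_i^*\cap X_j\ne\emptyset$ for $i<j$. Frankl (1982) proved that such a sequence of pairs of $a$-sets and $b$-sets has length at most $\binom{a+b}{a}$. So $J\le\binom{2K}{2}$. Each of the $J$ intervals holds at most two $\epsilon$-separated weights, which proves the claim.

### 6.3 Matroids

Matroid bases include spanning trees, top-$K$ selection and selection with group quotas. For them the $n^{2/3}$ term can be removed at no cost in $K$.

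**Theorem 5.** *If $\mathcal A$ is the set of bases of a matroid, a variant of CombTwin has*
$$R(n)=\tilde O\big(K\kappa d\sqrt n+K\kappa\sqrt d\,\xi n\big).$$

The reason is that active items from well-separated cells fit into a single nearly optimal basis, so all cells can be explored in parallel. See Appendix E.

## 7 Conclusion

Generalization through an unknown monotone link gives regret that is independent of the number of items, robust to model error, and attainable in polynomial time. In the worst case the unknown link costs $K(\kappa\sqrt d)^{1/3}n^{2/3}$. The level number tells which constraints avoid this cost.

Several questions remain. Our bounds are matched only for $2\le\kappa\le2\sqrt d$, and Theorem 3 leaves polynomial factors in $K$, $d$ and $\kappa$ undetermined. CombTwin needs an exact oracle. It also measures the same item repeatedly, so it does not cover features that change between episodes. Finally, our hard links are piecewise linear, and smoother links may permit faster rates.

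## A Proof for Theorem 1

Let $G$ be the event that every completed measurement is within its stated accuracy of the true mean. Given the past, a measurement fails with probability at most $2e^{-\iota}=1/(Kn^2)$. At most $Kn$ measurements are started, so $\mathbb P(G)\ge1-1/n$. The complement of $G$ contributes at most $K$ to the regret.

### A.1 Twins and Clusters

**Lemma 1.** *Twin$(T,\delta)$ uses at most $2|T|+C\iota/\delta^2$ episodes. If the mean weights in $T$ have spread $s$, then on $G$ the returned items satisfy $|\bar w(e)-\bar w(e')|\le2s/|T|+\delta/2$.*

*Proof.* The number of episodes is at most
$$\sum_{j=2}^q2^j\Big(1+\frac{2\iota}{\eta_j^2}\Big)\le2|T|+\frac{2\cdot54^2\iota}{\delta^2}\sum_{j\ge2}(8/9)^j.$$
Let $s_j$ be the spread of the mean weights when $2^j$ items remain. Their measurements have spread at most $s_j+2\eta_j$. The measurements in the retained half therefore have spread at most $s_j/2+\eta_j$, which gives $s_{j-1}\le s_j/2+3\eta_j$. Unrolling,
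$$s_1\le2^{1-q}s+12\sum_{j=2}^q2^{-j}\eta_j\le\frac{2s}{|T|}+\frac{12\delta}{54}\sum_{j\ge2}(3/4)^j=\frac{2s}{|T|}+\frac\delta2.\qquad\square$$

**Lemma 2.** *Let $n^{-1/2}\le\zeta\le\alpha\le1/2$.*

*(a) Cluster uses at most $C\iota\kappa^2D^2/\zeta^2$ episodes and returns at most $384\kappa\sqrt D\,\alpha/\zeta$ representatives per cell.*

*(b) Suppose that the mean weights in each cell have spread at most $3\alpha$, and that $\zeta\ge32\kappa\sqrt D\,\xi$. Then on $G$, the mean weight of each item is within $\zeta/4$ of that of its representative.*

*Proof.* (a) Each update adds $zz^\top$ to $V$, where $\|z\|_{V^{-1}}>1$ and $\|z\|_2\le2$. It multiplies $\det V$ by $1+\|z\|_{V^{-1}}^2>2$. After $J$ updates, the inequality $\det V\le(\operatorname{trace}V/d)^d$ gives
$$2^J\le\Big(1+\frac{4JS^2}{d\gamma^2}\Big)^d\le(1+256JDS^2n)^d.$$
By (2), $J$ never reaches $D$. Also $m<24\alpha/\delta=384\kappa\sqrt D\,\alpha/\zeta$. By Lemma 1, each call to Twin costs $O(\iota/\delta^2)=O(\iota\kappa^2D/\zeta^2)$ episodes.

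(b) Since $m\ge12\alpha/\delta$, Lemma 1 shows that the means of each pair of twins differ by at most $\delta$. The assumption on $\zeta$ says that $2\xi\le\delta$. By (1) and the lower bound on the slopes of $h$, each added vector $z$ satisfies
$$|\langle z,\theta^*\rangle|\le\kappa(\delta+2\xi)\le\gamma.$$
Hence $\|\theta^*\|_V^2\le\gamma^2+(D-1)\gamma^2=\zeta^2/64$. Let $e'$ be the representative of $e$. By (1), the upper bound on the slopes, and the Cauchy–Schwarz inequality,
$$|\bar w(e)-\bar w(e')|\le\|\phi_e-\phi_{e'}\|_{V^{-1}}\|\theta^*\|_V+2\xi\le\zeta/8+\delta\le\zeta/4.\qquad\square$$

### A.2 The Phases

We first record facts that hold on every run. Clipping gives $\|\hat w_{\ell+1}-\hat w_\ell\|_\infty\le\epsilon_{\ell+1}$, so $\hat w_\ell\in(0,1)^E$. The number $M_\ell$ of nonempty cells is thus at most $1/\epsilon_\ell$.

A completed phase $\ell$ lasts at least $\epsilon_{\ell+1}^{-2}$ episodes, because of step 4. So every phase that starts has $\epsilon_\ell\ge n^{-1/2}$. By Lemma 2(a), its length satisfies
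$$n_\ell\le C\iota\big(\kappa^2D^2+\kappa\sqrt D\,M_\ell\big)/\epsilon_\ell^2.\tag{3}$$

Let $\mathcal A_\ell=\{A\in\mathcal A:\Delta(A,\hat w_\ell)\le2K\epsilon_\ell\}$. The union of these sets is $E_\ell$, and every set played in phase $\ell$ lies in $\mathcal A_\ell$. The function $\Delta(A,\cdot)$ is $2K$-Lipschitz in the maximum norm. So $A\in\mathcal A_{\ell+1}$ implies $\Delta(A,\hat w_\ell)\le4K\epsilon_{\ell+1}=2K\epsilon_\ell$. Therefore
$$\mathcal A_{\ell+1}\subseteq\mathcal A_\ell,\qquad E_{\ell+1}\subseteq E_\ell.\tag{4}$$

Call phase $\ell$ *sound* if $A^*\subseteq E_\ell$ and $|\hat w_\ell-\bar w|\le\epsilon_\ell$ on $E_\ell$. Phase 1 is sound, since $E_1=E$.

**Lemma 3.** *Suppose that phase $\ell$ is sound.*

*(a) Every set played in phase $\ell$ or later has $\Delta(A,\bar w)\le4K\epsilon_\ell$.*

*(b) If $G$ holds and $\epsilon_\ell\ge32\kappa\sqrt D\,\xi$, then phase $\ell+1$, if reached, is sound.*

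*Proof.* (a) By (4), such a set $A$ lies in $\mathcal A_\ell$. Both $A$ and $A^*$ are subsets of $E_\ell$, so
$$\Delta(A,\bar w)\le f(A^*,\hat w_\ell)-f(A,\hat w_\ell)+2K\epsilon_\ell\le4K\epsilon_\ell.$$

(b) The mean weights in each cell have spread at most $3\epsilon_\ell$. By Lemma 2(b), the measurement assigned to $e\in E_\ell$ is within $\epsilon_\ell/2=\epsilon_{\ell+1}$ of $\bar w(e)$. Clipping preserves this. Indeed, a value that is clipped downward becomes $\hat w_\ell(e)+\epsilon_{\ell+1}\ge\bar w(e)-\epsilon_{\ell+1}$, and the other case is symmetric. So $|\hat w_{\ell+1}-\bar w|\le\epsilon_{\ell+1}$ on $E_\ell\supseteq E_{\ell+1}$.

Let $\hat A$ maximize $f(\cdot,\hat w_{\ell+1})$. Both $\hat A$ and $A^*$ are subsets of $E_\ell$, so
$$\Delta(A^*,\hat w_{\ell+1})\le f(\hat A,\bar w)-f(A^*,\bar w)+2K\epsilon_{\ell+1}\le2K\epsilon_{\ell+1}.$$
Hence $A^*\subseteq E_{\ell+1}$. $\square$

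### A.3 Regret Analysis

Fix any $\epsilon>0$ with $\epsilon\ge32\kappa\sqrt D\,\xi$. On $G$, all phases up to and including the first one with $\epsilon_\ell<\epsilon$ are sound. By Lemma 3(a), (3) and $M_\ell\le1/\epsilon_\ell$, the phases with $\epsilon_\ell\ge\epsilon$ have total regret at most
$$\sum_{\ell:\,\epsilon_\ell\ge\epsilon}4K\epsilon_\ell n_\ell\le CK\iota\Big(\frac{\kappa^2D^2}{\epsilon}+\frac{\kappa\sqrt D}{\epsilon^2}\Big).\tag{5}$$
By Lemma 3(a) again, all later episodes contribute at most $4K\epsilon n$. The theorem follows by taking
$$\epsilon=\kappa D\sqrt{\iota/n}+\big(\iota\kappa\sqrt D/n\big)^{1/3}+32\kappa\sqrt D\,\xi.\qquad\square$$

## B Proof for Theorem 2

We prove each of the three terms, without the factor $K$, on a graph of disjoint paths with one or two edges and independent $N(0,1)$ noise. We then choose the instance with the largest term. Subdivide each of its edges into $\lfloor K/2\rfloor$ edges that share the same features and the same realized weight. This multiplies the regret by $\lfloor K/2\rfloor$ and gives the agent no new information.

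### B.1 Two Tools

The first tool is a standard change of measure.

**Lemma 4.** *Let the noise be independent $N(0,1)$. Let $B_1,\dots,B_N$ be disjoint sets of items, with $N\ge4K$. Let $v_0,v_1,\dots,v_N$ be mean vectors such that, for each $i\ge1$:*

- *$v_i=v_0$ outside $B_i$, and $|v_i-v_0|\le\rho$ on $B_i$;*
- *every feasible set disjoint from $B_i$ has gap at least $g$ under $v_i$.*

*If $4Kn\rho^2\le N$, then every algorithm has regret at least $ng/2$ under some $v_i$ with $i\ge1$.*

*Proof.* Under $v_0$, some $B_i$ receives at most $Kn/N$ observations in expectation. The KL divergence between the laws of the history under $v_0$ and $v_i$ is at most $Kn\rho^2/(2N)\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The expected fraction of episodes whose set meets $B_i$ is at most $K/N\le1/4$ under $v_0$. It is therefore at most $1/2$ under $v_i$. $\square$

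In Sections B.1 to B.4 we assume that $d\ge2560\ln n$. Let $p$ be the largest power of two with $2p+1\le d$, so that $d/5\le p\le d/2$. Put
$$\mu=\sqrt{8\ln n/p}\le1/8,\qquad r=\lfloor\kappa/(16\mu)\rfloor.$$
Since $2\le\kappa\le2\sqrt d$, we have $1\le r\le p$ and $r\ge c\kappa\sqrt{d/\ln n}$.

**Lemma 5.** *If $Mr\le n^2$, there are unit vectors $y_{j,k}\in\mathbb R^p$, for $0\le j<M$ and $1\le k\le r$, with the following properties. Distinct vectors with the same $j$ are orthogonal, and $|\langle y_{j,k},y_{j',k'}\rangle|\le\mu$ whenever $j\ne j'$.*

*Proof.* Take $r$ columns of a $p\times p$ Hadamard matrix, divided by $\sqrt p$. For each $j$, multiply all of them by an independent diagonal matrix of random signs. For $j\ne j'$, an inner product is an average of $p$ independent signs. Its absolute value exceeds $\mu$ with probability at most $2e^{-p\mu^2/2}=2n^{-4}$. There are fewer than $n^4/2$ pairs. $\square$

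### B.2 The Term $(\kappa\sqrt d)^{1/3}n^{2/3}$

**Mean weights.** Let $M=8\lceil(n/r)^{1/3}\rceil$, $N=Mr$ and $u=1/(20N)$. Then $8\le N\le16n\le n^2$. There are $N$ paths $\{a_{j,k},b_{j,k}\}$, indexed as in Lemma 5. We call the edges $a_{j,1},\dots,a_{j,r}$ *group $j$*. Set
$$v_0(a_{j,k})=\tfrac12+u(10rj+k),\qquad v_0(b_{j,k})=\tfrac12-u(10rj+k).$$
Every path has total weight 1. For $i=(j^*,k^*)$, let $v_i$ equal $v_0$, except that $a_{j^*,k^*}$ is raised by $ru=1/(20M)$. All these means lie in $[0,1]$.

Since $M^3\ge n/r$, Lemma 4 applies with $K=2$ and $\rho=g=ru$. It gives regret at least
$$n/(40M)\ge r^{1/3}n^{2/3}/640.$$
It remains to find one choice of features under which every $v_i$ is coherent.

**Features.** In $\mathbb R\times\mathbb R^p\times\mathbb R^p$, padded with zeros to dimension $d$, define
$$\phi_{a_{j,k}}=\frac u\kappa\Big(7\kappa rj+k+\frac{\kappa k}4,\ -\frac{\kappa k}4y_{j,1},\ r\,y_{j,k}\Big),\qquad\phi_{b_{j,k}}=\frac u\kappa\big(-(10rj+k),\,0,\,0\big).$$
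These vectors have norm at most $7Nu\le1$. For $i=(j^*,k^*)$, take $\theta^*=\kappa(1,y_{j^*,1},y_{j^*,k^*})$, which has norm $\sqrt3\kappa\le S$.

The score of $b_{j,k}$ is $v_i(b_{j,k})-\frac12$. The score of $a_{j,k}$ is $u(7\kappa rj+o_{j,k})$, where
$$o_{j,k}=k+\frac{\kappa k}4\big(1-\langle y_{j,1},y_{j^*,1}\rangle\big)+r\langle y_{j,k},y_{j^*,k^*}\rangle.$$
For $j=j^*$, orthogonality gives $o_{j,k}=k+r\,\mathbf 1\{k=k^*\}$. For $j\ne j^*$, put $o_{j,0}=0$. Since $\mu\le1/8$ and $2r\mu\le\kappa/8$,
$$o_{j,k}-o_{j,k-1}\in\Big[1+\frac{3\kappa}{32},\ 1+\frac{13\kappa}{32}\Big]\subseteq[1,\kappa].\tag{6}$$
In both cases $0\le o_{j,k}\le\kappa r$.

**The link.** Consider the points (score, mean under $v_i$) of all edges, together with $(0,\frac12)$. Their means are distinct, so we can sort them by mean. We claim that between consecutive points, the score increment divided by the mean increment lies in $[1,\kappa]$.

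- Among the $b$-edges and the point $(0,\frac12)$, the ratio is 1.
- Within group $j^*$ the ratio is 1, and within any other group it lies in $[1,\kappa]$ by (6). The same holds for the step from $(0,\frac12)$ to the first edge of group 0.
- Between consecutive groups, the mean increment lies in $[8ru,12ru]$ and the score increment lies in $[6\kappa ru,8\kappa ru]$. The ratio lies in $[\kappa/2,\kappa]\subseteq[1,\kappa]$.

Interpolate these points linearly and extend with slope 1. The result is a $\kappa$-link $h$ with $v_i(e)=h(\langle\phi_e,\theta^*\rangle)$ for every edge $e$.

### B.3 The Term $\kappa d\sqrt n$

This term arises even with a known link. The argument is of the burn-in type studied by Rajaraman et al. (2024). For $g\ge0$, define the $\kappa$-link
$$h_g(z)=\tfrac12+\min\{z,g\}/\kappa+(z-g)_+.$$
The feasible sets are single items, with features $x\in\{\pm d^{-1/2}\}^d$. Let $g=\kappa d/(128\sqrt n)\le1/128$. Draw an item $x^*$ uniformly, and take $\theta^*=2gx^*$ and $h=h_g$.

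An item with $\langle x,x^*\rangle\le1/2$ has gap at least $g$. Its mean is $\frac12+\langle x,\vartheta\rangle$, where $\vartheta=\theta^*/\kappa$. Let $F$ be the event that the agent ever plays an item with $\langle x,x^*\rangle>1/2$. It suffices to show that $\mathbb P(F)\le1/2$, since the average regret is then at least $gn/2$.

For $\vartheta'\in\mathbb R^d$, let $P_{\vartheta'}$ be the law of the history when *every* item $x$ has mean $\frac12+\langle x,\vartheta'\rangle$. The true process agrees with $P_\vartheta$ until $F$ occurs, so $F$ has the same probability under both.

Let $Q$ be the mixture of $P_{\vartheta'}$ over $\vartheta'\sim N(0,\tau^2I)$, where $\tau^2=\|\vartheta\|_2/\sqrt n$ does not depend on $x^*$. Compare the product law $N(\vartheta,\tau^2I)\otimes P_\vartheta$ with the joint law of $\vartheta'$ and the history that defines $Q$. Data processing and the chain rule give
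$$\mathrm{KL}(P_\vartheta\|Q)\le\frac{\|\vartheta\|_2^2}{2\tau^2}+\frac{n\tau^2}2=\|\vartheta\|_2\sqrt n=\frac d{64}.$$
Under $Q$ the history is independent of $x^*$, so Hoeffding's inequality gives $Q(F)\le ne^{-d/8}\le e^{-d/16}$. Now apply the inequality $\mathbb P(F)\ln(1/Q(F))\le\mathrm{KL}+\ln2$ to the joint laws of $x^*$ and the history. It yields $\mathbb P(F)\le1/4+16\ln2/d\le1/2$.

### B.4 The Term $\kappa\sqrt d\,\xi n$

We combine the link $h_g$ with the construction of Du et al. (2020) and Lattimore et al. (2020). The feasible sets are $n$ single items, with features $x_i=y_{i-1,1}$ from Lemma 5. Let $g=\kappa\xi/(2\mu)$. Since $\mu\ge4/\sqrt d$, we have $g\le1/8$.

Let $v_0\equiv\frac12$, and let $v_i$ raise item $i$ to $h_g(2g)\in[\frac12+g,\frac12+2g]$. Take $\theta^*=2gx_i$. Every other item has a score of absolute value at most $2g\mu\le g$, so its value under $h_g$ is within $2g\mu/\kappa=\xi$ of $\frac12$. Thus $v_i$ satisfies (1). Lemma 4, with $K=1$ and $\rho=2g$, gives regret at least $ng/2\ge c\kappa\xi n\sqrt{d/\ln n}$.

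### B.5 Small Dimension

If $d<2560\ln n$, then $\kappa\sqrt d=O(\ln n)$ and $\kappa d\sqrt n=O(n^{2/3})$. So it is enough to prove the bounds $cn^{2/3}$ and $c\xi n$.

For the first, use the means of Section B.2 with $r=1$, the single feature $\phi_e=\frac32(v_0(e)-\frac12)$, and $\theta^*=1$. Consecutive values of $v_0$ differ by $10u$, except for one difference of $2u$. Under any $v_i$, each ratio of a score increment to a mean increment is $3/2$, $15/11$, $15/9$ or $1$. Hence $v_i$ is coherent for a 2-link.

For the second, take $n$ single items with zero features and mean $\frac12$, raise one of them by $\xi$, and apply Lemma 4. $\square$

## C Proof for Theorem 3

**Upper bound.** In phase $\ell$, some residue class modulo $2K+1$ contains the indices of at least $M_\ell/(2K+1)$ nonempty cells. Pick one item from each of these cells. Under $w=\hat w_\ell/(2K)$, these items have gaps at most $\epsilon_\ell$ and weights at least $\epsilon_\ell$ apart. Hence $M_\ell\le(2K+1)W(\epsilon_\ell)$.

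Since $\xi=0$, every phase is sound on $G$. By Lemma 3(a) and (3), phase $\ell$ has regret at most
$$4K\epsilon_\ell\min\{n,n_\ell\}\le CK\big(\kappa D\sqrt{\iota n}+\iota K\kappa\sqrt D\,\Gamma(n)\big).$$
There are at most $\log_2n$ phases.

**Lower bound.** Fix $\epsilon$ and write $W=W(\epsilon)$. We use the inequality $\min\{n\epsilon,W/\epsilon\}\le\sqrt{Wn}$ in both cases below. The noise is independent $N(0,1)$.

*Case $W\ge64K$.* Then $\epsilon\le1/63$. Take $w$ and $T$ as in the definition of $W$, and keep every sixteenth item of $T$ in order of weight. This gives $N\ge W/16\ge4K$ items $e_1,\dots,e_N$ with weights at least $16\epsilon$ apart. Use the single feature $\phi_e=w(e)$, and let
$$\theta^*=s=\min\Big\{1,\sqrt{N/(16Kn\epsilon^2)}\Big\},\qquad h_i(z)=\tfrac34z+\tfrac14\big(8s\epsilon-|z-sw(e_i)|\big)_+.$$
Each $h_i$ is a 2-link. The vector $v_i=h_i(sw)$ lies in $[0,1]^E$. It exceeds $v_0=\frac34sw$ by at most $2s\epsilon$, and differs from it only on $B_i=\{e:|w(e)-w(e_i)|<8\epsilon\}$. The sets $B_i$ are disjoint.

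Under $v_i$, a witness of $e_i$ for $w$ beats every set disjoint from $B_i$ by at least $2s\epsilon-\frac34s\epsilon\ge s\epsilon$. Lemma 4 gives regret at least
$$\frac{ns\epsilon}2\ge\frac12\min\Big\{n\epsilon,\frac{\sqrt{Wn}}{16\sqrt K}\Big\}\ge\frac{\min\{n\epsilon,W/\epsilon\}}{32\sqrt K}.$$

*Case $W<64K$.* Now $\min\{n\epsilon,W/\epsilon\}\le8\sqrt{Kn}$, so it suffices to prove $R^*(n)\ge c\sqrt n/K$. Choose an inclusion-maximal feasible set $A$ and an item $e\notin A$. Let $w=\mathbf 1_A/(4K)$. Every feasible set containing $e$ misses an item of $A$, so $\lambda=\Delta(e,w)\in[1/(4K),1/4]$.

Let $g=1/(4K\sqrt n)$ and $v_\pm=w+(\lambda\pm g)\mathbf 1_{\{e\}}$. Both vectors are linear in the two features $w$ and $\mathbf 1_{\{e\}}$. Omitting $e$ costs at least $g$ under $v_+$, and choosing $e$ costs at least $g$ under $v_-$. The two laws of the history have KL divergence at most $2g^2n\le1/8$, and so total variation distance at most $1/4$. The two regrets therefore sum to at least $\frac34gn$. $\square$

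## D Proof for Theorem 4

**The variant.** Let
$$\zeta=K^{1/4}\kappa d/\sqrt n+\big(\kappa\sqrt d/(Kn)\big)^{1/3}.$$
If $\zeta>1/2$, the claimed bound is trivial. Otherwise, run CombTwin until the first phase $\ell$ with $\alpha=\epsilon_\ell\le2\sqrt K\zeta$. Then $\alpha\ge\zeta$. In step 3 of this phase, call Cluster(cells, $\alpha$, $\zeta$). By Lemma 2, it splits $E_\ell$ into $N\le384\kappa\sqrt D/\zeta$ clusters. On $G$, the mean weights in each cluster have spread at most $\zeta/2$.

From then on, use the optimistic rule of CombUCB1 (Kveton et al., 2015) on pooled observations. Let $\iota'=\ln(2NKn^2)$. If a cluster has received $T$ new observations with average $\bar y$, give its items the weight
$$U=\min\big\{1,\ \bar y+\sqrt{2\iota'/T}+\zeta/2\big\},$$
with $U=1$ when $T=0$. Give items outside $E_\ell$ the weight $U=0$, and play the set returned by the oracle.

**Upper bound.** By independence, the successive noise terms of a cluster form a 1-sub-Gaussian martingale difference sequence. By a union bound over clusters and over $T\le Kn$, the following holds on $G$ outside an event of probability $1/n$. In every episode, every $e\in E_\ell$ satisfies
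$$0\le U(e)-\bar w(e)\le\min\big\{1,\ \zeta+2\sqrt{2\iota'/T}\big\}.$$
Since $A^*\subseteq E_\ell$, the regret of an episode is at most $\sum_{e\in A^t}(U(e)-\bar w(e))$. Items outside $E_\ell$ contribute at most 0 to this sum.

Each cluster receives at most $2K$ observations in episodes that start with $T<K$. After that, its $j$th observation has $T\ge j/2$. By the Cauchy–Schwarz inequality, this stage costs at most $2KN+K\zeta n+8\sqrt{\iota'NKn}$.

The earlier phases are bounded by (5) with $\epsilon=2\sqrt K\zeta$. The last call to Cluster costs at most $4K\alpha\cdot C\iota\kappa^2D^2/\zeta^2$. The total is
$$\tilde O\big(K^{3/2}\kappa^2d^2/\zeta+\kappa\sqrt d/\zeta^2+K\zeta n\big),$$
because $\sqrt{NKn}$ is at most the geometric mean of the last two terms, up to logarithms. Substituting $\zeta$ gives the claim.

**Lower bound.** Use the construction of Section B.2, or its version in Section B.5, with $M=8\lceil(Kn/r)^{1/3}\rceil$. Subdivide each edge into $\lfloor K/2\rfloor$ edges with the same features and means, but independent noise. Since $n\ge K^2$ and $r\le\sqrt n$, we have $4K\le Mr\le16n$. Let $B_i$ be the copies of the raised edge. Lemma 4 applies with $\rho=1/(20M)$ and $g=\lfloor K/2\rfloor\rho$, and gives regret at least $c\,r^{1/3}(Kn)^{2/3}$. $\square$

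## E Proof for Theorem 5

**Active items.** Let $\tau_e(w)$ be the largest $\tau$ such that $e$ is spanned by $\{e'\ne e:w(e')\ge\tau\}$, or $-\infty$ if there is none. By the greedy algorithm, $e$ lies in some optimal basis if and only if $w(e)\ge\tau_e(w)$. The gap $\Delta(e,w)$ is the least increase of $w(e)$ that achieves this, so
$$\Delta(e,w)=(\tau_e(w)-w(e))_+.$$
The function $\tau_e$ is nondecreasing and 1-Lipschitz in the maximum norm. Hence $\Delta(e,\cdot)$ is 2-Lipschitz.

The variant uses the smaller active set $E_\ell=\{e:\Delta(e,\hat w_\ell)\le2\epsilon_\ell\}$. For the analysis, put $\mathcal A_\ell=\{A\in\mathcal A:A\subseteq E_\ell,\ \Delta(A,\hat w_\ell)\le2K\epsilon_\ell\}$. The inclusions (4) follow from the Lipschitz bounds as before.

**Batches.** Call $B\subseteq E_\ell$ a *batch* if the estimates of its items are more than $2\epsilon_\ell$ apart. Let $A_B$ be the greedy basis for $w'=\hat w_\ell+2\epsilon_\ell\mathbf 1_B$, with ties broken in favor of $B$. We claim that $B\subseteq A_B$ and $A_B\in\mathcal A_\ell$.

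Every item that precedes $e\in B$ in the greedy order has an estimate above $\hat w_\ell(e)+2\epsilon_\ell\ge\tau_e(\hat w_\ell)$. These items do not span $e$, so $e\in A_B$. Next, every $e\in A_B$ satisfies
$$\tau_e(\hat w_\ell)\le\tau_e(w')\le w'(e)\le\hat w_\ell(e)+2\epsilon_\ell,$$
so $A_B\subseteq E_\ell$. Finally, optimality for $w'$ gives $\Delta(A_B,\hat w_\ell)\le2K\epsilon_\ell$. This proves the claim.

The variant measures a single item $e$ by playing $A_{\{e\}}$. In step 4 it measures a whole batch $B$ at once by playing $A_B$. Items from distinct cells whose indices agree modulo 3 form a batch, so $3m$ batches cover all representatives. Thus (3) improves to $n_\ell\le C\iota\kappa^2D^2/\epsilon_\ell^2$.

**Soundness.** Only the inclusion $A^*\subseteq E_{\ell+1}$ in Lemma 3 needs a new argument. Let $\hat A$ be an optimal basis for $\hat w_{\ell+1}$. Its items have gap 0, so they lie in $E_{\ell+1}\subseteq E_\ell$. Let $e\in A^*\setminus\hat A$. By symmetric exchange (Brualdi, 1969), there is $e'\in\hat A\setminus A^*$ such that both $A^*-e+e'$ and $\hat A-e'+e$ are bases. The first basis shows that $\bar w(e')\le\bar w(e)$. The second then gives
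$$\Delta(e,\hat w_{\ell+1})\le\hat w_{\ell+1}(e')-\hat w_{\ell+1}(e)\le2\epsilon_{\ell+1}.$$

Section A.3 now applies without the second term of (5). Taking $\epsilon=\kappa D\sqrt{\iota/n}+32\kappa\sqrt D\,\xi$ completes the proof. $\square$
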